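# Efficient estimation with ordered dyadic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely the regression coefficient can be estimated in the ordered logit model for directed networks with category-specific sender and receiver effects. The number of categories may grow with the number of nodes $N$, categories may be arbitrarily rare, and degrees may diverge arbitrarily slowly. Under bounded heterogeneity, suitably weighted common-cutoff tetrad comparisons reproduce the efficient score of the full likelihood, whatever the number of categories. A sharp condition decides whether this efficiency is feasible. If each node uses $o(N)$ distinct outcome values in expectation, an Optimally-Weighted Tetrad Logit Estimator (OTLE) is asymptotically normal, correctly centered, and uniformly attains the Cramér–Rao bound. Otherwise, for regressors built from node characteristics, no estimator does so. We also show that link strengths carry almost no information in sparse networks, and that unweighted pooling of cutoffs can inflate the variance by an arbitrarily large factor.

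## 1 Introduction

Many network data sets record how strong a relationship is. Students grade their friendships, governments choose among tiers of agreements, and trade flows are reported in brackets. Agents differ both in how readily they connect and in how they use the scale. Muris, Pakel and Zhang (2025), henceforth MPZ, capture this with an ordered logit model in which every node has its own sender and receiver effect at every cutoff. With $N$ nodes and $M$ cutoffs there are $2NM$ such effects. MPZ remove them by dichotomizing the outcome and comparing dyads within groups of four nodes, called tetrads. They study two ways of combining the cutoffs and prove consistency for fixed $M$. They conjecture asymptotic normality for the one they prefer, the Pooled Tetrad Logit Estimator (PTLE).

Their comparison raises a more basic question. How much information about the coefficient does an ordered network contain, and when can an estimator extract all of it? This paper answers that question for networks with bounded heterogeneity and diverging degrees.

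Our main contribution is a necessary and sufficient condition for efficient estimation: the expected number of distinct outcome values used by a node must be $o(N)$. Under this condition, a feasible estimator attains the Cramér–Rao bound of the full likelihood, needs no bias correction, and has valid standard errors (Theorem 3). When the condition fails and the regressors are built from node characteristics, no estimator attains the bound uniformly (Theorem 4). The condition holds whenever $M=o(N)$, and in every sparse network regardless of $M$. With equally likely categories, it says that the number of fixed effects is negligible relative to the number of dyads.

Second, we show that dichotomizing and differencing cost nothing to first order (Theorem 2). With explicit weights, the comparisons of MPZ reproduce the efficient score. The relative excess variance is of order one over the degree, uniformly in $M$ and in the category frequencies. The obstacle in Theorem 4 is therefore the need to learn the weights.

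Third, we quantify the value of observing link strengths. If link probabilities are at most 10%, strengths add less than 0.4% to the information in link existence (Proposition 1). Pooling the cutoffs without weights can then be much worse than using only the first.

Our work builds on several literatures. Tetrad differencing is due to Charbonneau (2017), Graham (2017) and Jochmans (2018). In dense binary models, bias-corrected maximum likelihood has the inverse information as its variance (Fernández-Val and Weidner, 2016; Graham, 2017). Chernozhukov, Fernández-Val and Weidner (2024) and Szini (2026) allow cutoff-specific effects and estimate a separate coefficient at each cutoff. Szini proves joint normality of tetrad estimators at finitely many cutoffs. For short panels, Das and van Soest (1999), Baetschmann, Staub and Winkelmann (2015) and Muris (2017) optimally combine a given finite set of dichotomized estimators or scores. Our benchmark is instead the class of all estimators. Bonhomme, Jochmans and Weidner (2026) describe the general trade-off between information and exact insensitivity to nuisance parameters, which Theorem 2 shows to be negligible here. We use the ideas of optimal instruments (Chamberlain, 1987) and sample splitting (Schick, 1986). The idea that a rough nuisance parameter can make an information bound unattainable goes back to Ritov and Bickel (1990) and Robins and Ritov (1997).

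Section 2 states the model. Section 3 derives the information bound and its tetrad representation. Section 4 constructs the estimator, and Section 5 gives the converse. Proofs are in the appendix. The analysis is theoretical, and we do not report simulations.

## 2 Model

There are $N\ge4$ nodes and $n=N(N-1)$ dyads $e=(i,j)$ with $i\ne j$. For each we observe $Y_e\in\{0,\dots,M\}$ and $X_e\in\mathbb R^k$. We condition on the regressors and fixed effects. The dimension $k$ is fixed, while $M$ and the parameters may change with $N$. Let $\Lambda$ be the logistic distribution function and let $D_{em}=1\{Y_e\ge m\}$.

**Assumption 1 (Likelihood).** The outcomes are independent, and
$$P_{em}:=P(Y_e\ge m)=\Lambda(\eta_{em}),\qquad \eta_{ijm}=X_{ij}'\beta-\lambda_{im}-\delta_{jm},\qquad m=1,\dots,M. \tag{1}$$
With $P_{e0}=1$ and $P_{e,M+1}=0$, all probabilities $p_{ey}=P_{ey}-P_{e,y+1}$ are positive.

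This is the main model of MPZ. Write $\theta=(\beta,\lambda,\delta)$.

An array indexed by dyads is *additive* if it has the form $h_{ij}=h_{i\cdot}+h_{\cdot j}$. It is *balanced* if its sum over $j$ vanishes for every $i$ and its sum over $i$ vanishes for every $j$. These two classes are orthogonal complements. Let $\ddot X_e$ be the least-squares residual of $X_e$ on the additive arrays.

**Assumption 2 (Regressors).** The $X_e$ are uniformly bounded, and the smallest eigenvalue of $n^{-1}\sum_e\ddot X_e\ddot X_e'$ is bounded away from zero.

Category frequencies are described by a *profile* $\pi=(\pi_0,\dots,\pi_M)$. This is any positive probability vector, and it may change with $N$.

**Assumption 3 (Bounded heterogeneity).** For a fixed $L>1$, the parameter lies in
$$\Theta(\pi,L)=\{\theta:\ L^{-1}\le p_{ey}/\pi_y\le L\ \text{ for all }e,y\}.$$

The assumption bounds differences between dyads, so it excludes hubs whose degree is of larger order than the average. It does not bound the thresholds, separate them, or require them to vary smoothly across categories.

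Two features of the profile matter:
$$\rho=1-\max_y\pi_y,\qquad \kappa=\sum_{y=0}^M\min\{\pi_y,\,1/N\}. \tag{2}$$
The expected number of non-modal outcomes of a node is of order $N\rho$. When the modal outcome is "no link", this is its degree. The expected number of distinct values among the outcomes of sender $i$ is $\sum_y[1-\prod_j(1-p_{ijy})]$, which is of order $N\kappa$.

**Assumption 4 (Degree).** $N\rho\to\infty$.

For fixed $M$ and under Assumption 3, the growth condition that MPZ impose for consistency is the stronger requirement $N\rho^2\to\infty$.

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, $M$, $\pi$ or $\theta$. We write $a\asymp b$ if $cb\le a\le Cb$. A bar marks a quantity computed from $\pi$ instead of $p_e$, as in $\bar P_m=\sum_{y\ge m}\pi_y$.

## 3 Information

### 3.1 The information bound

Let $f_{em}=P_{em}(1-P_{em})$. For $x\in\mathbb R^M$, write $dx_m=x_{m+1}-x_m$. Moving the index vector $\eta_e$ in direction $x$ gives the score
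$$S_e(x)(y)=\frac{f_{ey}x_y-f_{e,y+1}x_{y+1}}{p_{ey}}. \tag{3}$$
Its variance is
$$x'Q_ex=\sum_{m=1}^M\mu_{em}x_m^2+\sum_{m=1}^{M-1}\gamma_{em}(dx_m)^2, \tag{4}$$
where $\mu_{em}=f_{em}(p_{e,m-1}+p_{em})$ and $\gamma_{em}=f_{em}f_{e,m+1}/p_{em}$.

A change in $\beta$ moves $\eta_e$ along the columns of $\mathbf 1X_e'$. Changes in the fixed effects generate all additive arrays with values in $\mathbb R^M$. Let the $M\times k$ matrices $v_e=\mathbf 1X_e'-h_e$ be the residuals from projecting on additive arrays with weights $Q_e$. Equivalently, $h$ is additive and $Q_ev_e$ is balanced. Define
$$\omega_e=Q_ev_e,\qquad \psi_e=S_e(v_e)(Y_e)\in\mathbb R^k,\qquad \mathcal I=\mathcal I(\theta)=\sum_ev_e'Q_ev_e. \tag{5}$$
Then $\sum_e\psi_e$ is the efficient score and $\mathcal I^{-1}$ is the Cramér–Rao bound for $\beta$. We write $v_{em},\omega_{em}\in\mathbb R^k$ for the rows of $v_e$ and $\omega_e$.

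**Theorem 1 (Information bound).** *Suppose Assumptions 1–3 hold.*

1. *All eigenvalues of $\mathcal I$ are of order $n\rho$, and for all $e$ and $m$,*
$$|v_{em}|\le C,\qquad |v_{e,m+1}-v_{em}|\le C\pi_m. \tag{6}$$
2. *Add Assumption 4. For fixed $a\in\mathbb R^k$, let $\theta_a$ have indices $\eta_e+v_e\mathcal I^{-1/2}a$, so that its coefficient is $\beta+\mathcal I^{-1/2}a$. Along any sequence $\theta\in\Theta(\pi,L)$,*
$$\log\frac{dP_{\theta_a}}{dP_\theta}=a'Z_N-\tfrac12|a|^2+o_P(1),\qquad Z_N=\mathcal I^{-1/2}\sum_e\psi_e\Rightarrow \mathcal N(0,\mathrm{Id}).$$

*Proof.* See Appendix A.2. ∎

Part 2 is local asymptotic normality. By the convolution theorem (van der Vaart and Wellner, 1996, Section 3.11), the standardized limit law of any regular estimator is $\mathcal N(0,\mathrm{Id})$ convolved with some other law. Accordingly, we call an estimator $\check\beta$ *uniformly efficient* if
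$$\mathcal I(\theta)^{1/2}(\check\beta-\beta)\Rightarrow\mathcal N(0,\mathrm{Id})\quad\text{along every sequence }\theta\in\Theta(\pi,L).$$

Inequality (6) drives the rest of the paper. The least favorable direction is Lipschitz on the quantile scale even when the thresholds are rough. This is what makes our constants independent of $M$.

### 3.2 Tetrad representation

A tetrad $\sigma$ consists of senders $i_1<i_2$ and receivers $j_1<j_2$, all distinct. For an array $z$, let
$$\nabla_\sigma z=z_{i_1j_1}-z_{i_1j_2}-z_{i_2j_1}+z_{i_2j_2},\qquad r_\sigma=\nabla_\sigma X.$$
Let $A^+_{\sigma m}$ indicate that $Y_{i_1j_1},Y_{i_2j_2}\ge m$ and $Y_{i_1j_2},Y_{i_2j_1}<m$. Let $A^-_{\sigma m}$ indicate the opposite pattern, and put $a^\pm_{\sigma m}=EA^\pm_{\sigma m}$.

By (1), $a^+_{\sigma m}/a^-_{\sigma m}=\exp(r_\sigma'\beta)$, which is Theorem 1 of MPZ. Hence, for any nonrandom weights $w_{\sigma m}\in\mathbb R^k$,
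$$s_\sigma(b;w)=\sum_{m}w_{\sigma m}\Big[A^+_{\sigma m}\{1-\Lambda(r_\sigma'b)\}-A^-_{\sigma m}\Lambda(r_\sigma'b)\Big] \tag{7}$$
has mean zero at $b=\beta$, whatever the fixed effects. The PTLE uses $w_{\sigma m}=r_\sigma$. With $\nu=N^2-3N+1$, we use
$$w_{\sigma m}(\theta)=\Omega_{\sigma m}\Big(\frac1{a^+_{\sigma m}}+\frac1{a^-_{\sigma m}}\Big),\qquad \Omega_\sigma=\nabla_\sigma\omega^\dagger,\qquad \omega^\dagger_{ij}=\frac{\nu\,\omega_{ij}-\omega_{ji}}{\nu^2-1}. \tag{8}$$

**Theorem 2 (Tetrad representation).** *Suppose Assumptions 1–3 hold, and let $s(b)=\sum_\sigma s_\sigma(b;w(\theta))$. Then $E[\partial s(\beta)/\partial b']=-\mathcal I$. The difference $s(\beta)-\sum_e\psi_e$ is uncorrelated with $\sum_e\psi_e$ and has second moment at most $CN$. In particular,*
$$\mathcal I\preceq\operatorname{Var}s(\beta)\preceq\Big(1+\frac{C}{N\rho}\Big)\mathcal I.$$

*Proof.* See Appendix A.3. ∎

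When degrees diverge, there is thus no first-order gain from larger subgraphs or from comparisons that mix cutoffs.

### 3.3 The value of link strengths

Let $\mathcal I^{(1)}$ be the information in the binary network $(D_{e1})$, and let $P_{\max}=\max_eP_{e1}$. The next result does not need bounded heterogeneity.

**Proposition 1 (Sparse networks).** *Under Assumption 1,*
$$\mathcal I^{(1)}\preceq\mathcal I\preceq\Big(1+\frac{P_{\max}^2}{3(1-P_{\max})}\Big)\mathcal I^{(1)}.$$

*Proof.* See Appendix A.2. ∎

Higher cutoffs can therefore add noise without adding information. To see how much, take a symmetric scalar regressor, $\beta=0$ and $p_e=\pi$. Then $v_e=\mathbf 1\ddot X_e$, and the optimal weights are
$$w_{\sigma m}\propto r_\sigma(\pi_{m-1}+\pi_m)/\bar f_m.$$
By (A.9) and (A.10) below, the projection of the PTLE score on single dyads is proportional to $\sum_e\ddot X_e\sum_m\bar f_m(D_{em}-\bar P_m)$. With the same constant, its expected derivative is $-\sum_e\ddot X_e^2\sum_m\bar f_m^2$. The ratio of its sandwich variance to the bound is therefore at least
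$$\frac{\mathbf 1'\bar Q\mathbf 1\ \operatorname{Var}(\sum_m\bar f_mD_{em})}{(\sum_m\bar f_m^2)^2}.$$
Let $\bar P_1=\rho\le1/2$, and let $\bar P_2,\dots,\bar P_M$ lie between $\rho/(2\sqrt M)$ and $\rho/\sqrt M$. The numerator is at least $c\sqrt M\rho^4$ and the denominator is at most $4\rho^4$, so the ratio is at least $c\sqrt M$. For tetrad logit at the first cutoff alone, Theorem 2 and Proposition 1 give the ratio $1+O(\rho^2+1/(N\rho))$.

## 4 Estimation and inference

### 4.1 The estimator

The weights (8) depend on all the fixed effects. Because (7) has mean zero for any weights, they only need to be estimated consistently on average, at no particular rate.

We use the fact that merging adjacent categories gives another model of the form (1), with a subset of the cutoffs. For such a grouping $\mathcal C$, a superscript $\mathcal C$ marks quantities in the grouped model. Fix a constant $L'\ge2L^2$.

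1. **Split.** Assign each dyad to fold 1 or fold 2 by an independent fair coin.
2. **Group.** In each fold, compute the category frequencies $\hat\pi$ and the corresponding $\hat\rho$ and $\hat\kappa$ from (2).
   - If $\hat\kappa>\hat\rho^2$, merge all categories below the most frequent one, and likewise all categories above it.
   - Then merge each category with frequency below $1/N$ into the nearest lower category with frequency at least $1/N$. If there is none, use the nearest higher one. Call the resulting grouping $\mathcal C$.
3. **Estimate the weights.** In fold $\ell$, maximize the likelihood of the grouped outcomes over $\Theta(\hat\pi^{\mathcal C},L')$, obtaining a pilot $\tilde\theta^{(\ell)}$. Compute $\tilde w^{(\ell)}$ from (5) and (8) in the grouped model at $\tilde\theta^{(\ell)}$, using the regressors of all dyads. Discarded cutoffs receive weight zero.
4. **Solve.** Let $\Sigma_\ell$ be the set of tetrads whose four dyads lie in fold $\ell$, and put
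$$U(b)=8\sum_{\ell=1}^2\ \sum_{\sigma\in\Sigma_\ell}s_\sigma\big(b;\tilde w^{(3-\ell)}\big). \tag{9}$$
The OTLE $\hat\beta$ is the root of $U$ nearest to the pilot coefficient $\tilde\beta^{(1)}$. If any step is undefined, set $\hat\beta=0$.

The procedure requires an upper bound on $L$, but no knowledge of the profile or the sparsity level.

### 4.2 Inference

Let $H(b)=-\partial U(b)/\partial b'$.

**Theorem 3 (Efficiency).** *Suppose Assumptions 1–4 hold and $\kappa\to0$. Along every sequence $\theta\in\Theta(\pi,L)$,*
$$\mathcal I^{1/2}(\hat\beta-\beta)=Z_N+o_P(1)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad \mathcal I^{-1}H(\hat\beta)\to_P\mathrm{Id}.$$
*In particular, the OTLE is uniformly efficient.*

*Proof.* See Appendix A.4. ∎

Standard errors are the square roots of the diagonal of $H(\hat\beta)^{-1}$. Since
$$\kappa\le\min\{(M+1)/N,\ \rho+1/N\},$$
the condition on $\kappa$ holds whenever $M=o(N)$ or $\rho\to0$.

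### 4.3 Computation

The proof uses only that the pilot's constraint set contains $\Theta(\hat\pi^{\mathcal C},2L^2)$ and is contained in $\Theta(\hat\pi^{\mathcal C},L')$ for some fixed $L'$. By (A.7), it can be taken to be a polyhedron. One keeps each index within a fixed distance of the empirical log-odds, and each gap between adjacent indices within a fixed factor of the empirical gap.

The ordered logit log-likelihood is concave (Pratt, 1981), so the pilot then solves a convex program. The weights require one weighted least-squares problem per regressor. The last step solves $k$ equations in $k$ unknowns.

## 5 Many outcome categories

The converse requires a regressor with some structure at the node level.

**Assumption 5 (Node-level structure).** There are sets of nodes $\mathcal T=\mathcal T_N$ such that $\tau_i=N^{-1}\sum_{j\in\mathcal T\setminus\{i\}}\ddot X_{ij}$ satisfies $\liminf N^{-1}\sum_i|\tau_i|^2>0$.

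This holds almost surely if $X_{ij}=x(W_i,W_j)$ for i.i.d. characteristics $W_i$ and a bounded function $x$ that is not almost surely additive. Indeed, the doubly centered version of $x$ then has a nonzero integral over some rectangle. Take $\mathcal T$ to be the nodes whose characteristic lies in its second side, and apply the law of large numbers. The regressors in the simulations and application of MPZ are all functions of node characteristics.

**Theorem 4 (Impossibility).** *Suppose Assumptions 1–5 hold and $\limsup\kappa>0$. Then no estimator is uniformly efficient, even if it is randomized and uses knowledge of $\pi$ and $L$.*

*Proof.* See Appendix A.5. ∎

**Corollary 1 (Sharp threshold).** *Under Assumptions 1–5, a uniformly efficient estimator exists if and only if $\kappa\to0$, and the OTLE is uniformly efficient whenever any estimator is. For the profile with equally likely categories, the condition is $M=o(N)$.*

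The reason is that the efficient score divides by the probability of the observed category. If a node uses that category only a few times, its own probability for the category cannot be learned. These errors matter exactly when such observations are a non-vanishing share of all dyads.

Valid inference remains possible beyond the threshold. Theorem 3 applies after any nonrandom grouping whose profile satisfies its conditions. Lemma 5 below bounds the information that the grouping loses. The loss is negligible if, for example, all groups have vanishing mass and the ratios $p_{ey}/\pi_y$ vary by $o(1)$ within groups, uniformly. Theorem 4 shows that some restriction on the parameter space is needed for full efficiency.

## A Proofs

### A.1 Preliminaries

We treat one coordinate of $X_e$ at a time where possible. Squared norms of matrices are summed over columns. Products of sequences in $\mathbb R^M$ are coordinatewise. Let $y^*$ be a mode of $\pi$.

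We first record identities for one dyad, dropping $e$. Put $x_0=x_1$ and $x_{M+1}=x_M$. Since $f_y-f_{y+1}=p_y(1-P_y-P_{y+1})$,
$$S(x)(y)=(1-P_y-P_{y+1})x_y-f_{y+1}\,dx_y/p_y. \tag{A.1}$$
To obtain (4), divide the identity
$$(f_yx_y-f_{y+1}x_{y+1})^2=f_yf_{y+1}(dx_y)^2+(f_y-f_{y+1})(f_yx_y^2-f_{y+1}x_{y+1}^2)$$
by $p_y$ and sum over $y$. It follows that
$$(Qx)_m=\mu_mx_m-(J_m-J_{m-1}),\qquad J_m=\gamma_m\,dx_m,\quad J_0=J_M=0. \tag{A.2}$$
Telescoping (3) gives $E[S(x)D_m]=f_mx_m$. By Cauchy–Schwarz,
$$f_mx_m^2\le x'Qx. \tag{A.3}$$
For $z\in\mathbb R^M$ define $\Psi(z)=\sum_mz_m(D_m-P_m)/f_m$. Since $S$ is a bijection onto the mean-zero functions of $Y$,
$$E[\Psi(z)S(x)]=z'x,\qquad \Psi(Qx)=S(x),\qquad E\Psi(z)^2=z'Q^{-1}z. \tag{A.4}$$
The sum $\sum_{l>m}P_l(P_{l-1}-P_{l+1})$ telescopes to $P_mP_{m+1}$. This and its mirror image give
$$f_mf_{m+1}\le\sum_{l>m}\mu_l\le P_mP_{m+1},\qquad f_mf_{m+1}\le\sum_{l\le m}\mu_l\le(1-P_m)(1-P_{m+1}). \tag{A.5}$$
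Next, $S(\mathbf 1)(y)$ is the mean of $1-2V$ given $V\in(P_{y+1},P_y)$, for $V$ uniform on $(0,1)$. This gives the familiar formula (Whitehead, 1993)
$$\mathbf 1'Q\mathbf 1=\Big(1-\sum_yp_y^3\Big)\Big/3. \tag{A.6}$$
Finally, with gaps $g_y=\eta_y-\eta_{y+1}$ and $g_0=g_M=\infty$,
$$p_y=P_y(1-P_{y+1})(1-\exp(-g_y)). \tag{A.7}$$

Define $\|x\|^2=x'\bar Qx$ and its dual norm $\|z\|_*^2=z'\bar Q^{-1}z$. Under Assumption 3, each of $P_{em}$, $1-P_{em}$, $f_{em}$, $\mu_{em}$ and $\gamma_{em}$ is of the same order as its barred version. Therefore $x'Q_ex\asymp\|x\|^2$ and $E\Psi_e(z)^2\asymp\|z\|_*^2$.

By (A.6), $\rho/3\le\|\mathbf 1\|^2\le\rho$. Also $\max_m\bar f_m\ge\rho/4$, because the masses on the two sides of a median category are each at most $1/2$ and sum to at least $\rho$.

**Lemma 1 (Additive projections).** *Let $x'B_ex\asymp|x|_0^2$ uniformly in $e$, for symmetric matrices $B_e$ and a Euclidean norm $|\cdot|_0$ in any dimension. If $h$ is additive and $B_e(z_e-h_e)$ is balanced, then $\max_e|h_e|_0\le C\max_e|z_e|_0$.*

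*Proof.* Scale so that $\max_e|z_e|_0\le1$. Since $h$ is a weighted least-squares projection, $\sum_e|h_e|_0^2\le CN^2$.

Extend $h$ additively to the diagonal. Averaging $h_{ii}=h_{ij}+h_{li}-h_{lj}$ over distinct $l,j\ne i$ gives, for any additive array,
$$\sum_i|h_{ii}|_0^2\le CN^{-1}\sum_e|h_e|_0^2. \tag{A.8}$$
Hence some $i_0$ has $\sum_{j=1}^N|h_{i_0j}|_0^2\le CN$. Replacing $h_{i\cdot}$ by $h_{i_0\cdot}$ changes only row $i$ and cannot lower the objective. Thus $\sum_{j\ne i}|h_{ij}|_0^2\le CN$ for every $i$. The same holds for every column. Now average $h_{ij}=h_{ij'}+h_{i'j}-h_{i'j'}$ over distinct $i',j'\notin\{i,j\}$. ∎

In particular, $\ddot X_e$ is uniformly bounded.

### A.2 Information

**Proof of Theorem 1.** *Part 1.* Lemma 1 gives $\|v_e\|^2\le C\rho$, and hence the upper bound on $\mathcal I$. For the lower bound, use (A.3) at a cutoff with $\bar f_m\ge\rho/4$. For a unit vector $a$,
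$$a'\mathcal Ia\ge c\rho\sum_e(v_{em}'a)^2\ge c\rho\sum_e(\ddot X_e'a)^2\ge cn\rho.$$

To prove (6), put $V_m=\max_e|v_{em}|$, $\Delta_m=\max_e|dv_{em}|$ and $\Delta_{>m}=\sum_{l>m}\Delta_l$. By (A.3), $V_m\le C(\rho/\bar f_m)^{1/2}$. This bounds $v$ at central cutoffs, and we now treat the tails.

Take $1\le m<M$ with $\bar P_{m+1}\le1/2$, and let $T_{em}=\sum_{l>m}\mu_{el}$. By (A.2),
$$\sum_{l>m}\omega_{el}=(\gamma_{em}+T_{em})\,dv_{em}+\sum_{l>m}\mu_{el}(v_{em}+v_{el}-v_{e,m+1}).$$
This array is balanced, and $dv_{em}$ is additive. Moreover, $\bar T_m/(\bar\gamma_m+\bar T_m)\le8\pi_m$. This is trivial if $\pi_m\ge1/4$. Otherwise $\bar P_m\le3/4$, and it follows from (A.5). Lemma 1 in dimension one therefore gives
$$\Delta_m\le C_0\pi_m\max_{e,\,l>m}|v_{em}+v_{el}-v_{e,m+1}|\le C_0\pi_m(V_m+\Delta_{>m}). \tag{$*$}$$

Fix $\epsilon\le1/4$ with $2C_0(1+C_0)\epsilon\le1/2$. The cutoffs with $\bar f_m\ge\epsilon\rho$ form a nonempty interval, on which $V_m\le C$. Let $m_1$ be its last element and suppose $m_1<M$. Then $\bar P_{m_1+1}\le2\epsilon$.

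For $m\ge m_1$, the triangle inequality and $(*)$ at $m_1$ give
$$V_m+\Delta_{>m}\le V_{m_1}+\Delta_{m_1}+\Delta_{>m_1}\le(1+C_0)(V_{m_1}+\Delta_{>m_1}).$$
Summing $(*)$ over $m>m_1$ yields $\Delta_{>m_1}\le\frac12(V_{m_1}+\Delta_{>m_1})$. Hence $V_m\le C$ for $m\ge m_1$. Reversing the order of the categories handles the lower tail.

The first inequality in $(*)$ now gives $\Delta_m\le C\pi_m$ when $\bar P_{m+1}\le1/2$. Reversal covers the other $m$.

*Part 2.* Let $p_{ey}(t)$ be the probabilities at indices $\eta_e+v_et$. By (A.7), $g_{ey}\ge c\pi_y$. By (6), the perturbed gaps remain at least $c\pi_y$ for $|t|\le t_0$, where $t_0>0$ is a constant.

The $j$th derivative of $\log(1-\exp(-g))$ is at most $Cg^{-j}$ in absolute value for $1\le j\le3$. So (6) and (A.7) show that the first three derivatives of $\log p_{ey}(t)$ are bounded for $|t|\le t_0$. For $y=y^*$ they are $O(\rho)$. This is trivial if $\rho>1/2$, and otherwise follows from $p_{ey^*}=1-\sum_{y\ne y^*}p_{ey}$.

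All three derivatives of $\log p_{eY_e}(t)$ are thus bounded by $C(1\{Y_e\ne y^*\}+\rho)$, whose first two moments are $O(\rho)$. Expand the log-likelihood at $t=\mathcal I^{-1/2}a$.

- The linear term is $a'Z_N$. It is asymptotically normal by Lindeberg's theorem, since the $\psi_e$ are bounded and $n\rho\to\infty$.
- The quadratic term has mean $-|a|^2/2$ and variance $O(1/(n\rho))$.
- The remainder is $O_P((n\rho)^{-1/2})$. ∎

**Proof of Proposition 1.** For $a\in\mathbb R^k$, the quantity $a'\mathcal Ia$ is the minimum of $\sum_ex_e'Q_ex_e$ over arrays $x_e=\mathbf 1X_e'a-h_e$ with $h$ additive. Likewise, $a'\mathcal I^{(1)}a$ is the minimum of $\sum_ef_{e1}x_{e1}^2$. The lower bound follows from (A.3). For the upper bound, restrict $h_e$ to be constant across cutoffs and use (A.6):
$$\mathbf 1'Q_e\mathbf 1\le\frac{1-p_{e0}^3}3=f_{e1}\Big(1+\frac{P_{e1}^2}{3(1-P_{e1})}\Big).\qquad∎$$

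### A.3 Tetrad representation

Let $\varepsilon_{\sigma e}=\pm1$ be the sign of dyad $e$ in $\nabla_\sigma$. Write arbitrary weights as $w_{\sigma m}=z_{\sigma m}(1/a^+_{\sigma m}+1/a^-_{\sigma m})$. Then
$$s_\sigma(\beta;w)=\sum_mz_{\sigma m}\Big(\frac{A^+_{\sigma m}}{a^+_{\sigma m}}-\frac{A^-_{\sigma m}}{a^-_{\sigma m}}\Big).$$
Independence and the identity $D/P-(1-D)/(1-P)=(D-P)/f$ give, for $e\in\sigma$,
$$E[s_\sigma(\beta;w)\mid Y_e]=\varepsilon_{\sigma e}\Psi_e(z_\sigma),\qquad -E\frac{\partial s_\sigma(\beta;w)}{\partial b'}=\sum_mz_{\sigma m}r_\sigma'. \tag{A.9}$$

For any balanced array $x$,
$$\sum_{\sigma\ni(i,j)}\varepsilon_{\sigma,ij}\nabla_\sigma x=\nu x_{ij}+x_{ji}. \tag{A.10}$$
To see this, sum $x_{ij}-x_{ij'}-x_{i'j}+x_{i'j'}$ over distinct $i',j'\notin\{i,j\}$. The first term contributes $(N-2)(N-3)x_{ij}$. The next two contribute $(N-3)x_{ij}$ each. The last contributes $x_{ij}+x_{ji}$.

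**Lemma 2 (Projection).** *Attach independent variables to the dyads. Let $t_\sigma$ be a mean-zero function of the four variables in $\sigma$, with $E|t_\sigma|^2\le CN^{-4}$. Then $\sum_\sigma t_\sigma$ has second moment at most $CN^2$. It differs from the sum of its conditional means given single dyads by an orthogonal remainder with second moment at most $CN$.*

*Proof.* Each of the $O(N^4)$ tetrads shares a dyad with $O(N^2)$ others. After the single-dyad conditional means are subtracted, two terms are uncorrelated unless their tetrads share at least two dyads. Each tetrad has $O(N)$ such partners. ∎

**Lemma 3 (Cancellation across cutoffs).** *Let $\theta,\tilde\theta\in\Theta(\pi,L'')$ for a fixed $L''$, and let $W^\pm_\sigma=\sum_mw_{\sigma m}(\tilde\theta)A^\pm_{\sigma m}$. Then $E_\theta|W_\sigma^\pm|^2\le CN^{-4}$ and $E_\theta|W^\pm_\sigma|\le C\rho N^{-2}$.*

*Proof.* The laws of four outcomes under the two parameters have bounded density ratios, so we may take $\tilde\theta=\theta$. Consider the plus sign and drop it, together with $\sigma$. We have $a_m\asymp\bar f_m^2$, and $a_m^+/a_m^-$ is bounded and free of $m$. By (8), it suffices to bound the $L^2$ norm of
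$$\sum_m\omega_{em}G_m=\sum_m\mu_{em}v_{em}G_m+\sum_{m<M}J_{em}\,dG_m,\qquad G_m=A_m/a_m,$$
for an arbitrary dyad $e$. Here $J_{em}=\gamma_{em}dv_{em}$, and (6) gives $|J_{em}|\le C\bar f_m\bar f_{m+1}$.

The $L^2$ norm of $G_m$ is of order $1/\bar f_m$. The first sum therefore has norm at most $C\sum_m(\pi_{m-1}+\pi_m)\le C$. For the second sum, write
$$dG_m=A_mA_{m+1}\Big(\frac1{a_{m+1}}-\frac1{a_m}\Big)-\frac{A_m(1-A_{m+1})}{a_m}+\frac{(1-A_m)A_{m+1}}{a_{m+1}}.$$
A change from $A_m$ to $A_{m+1}$ requires an outcome equal to $m$, so
$$E[A_m(1-A_{m+1})]\le C\pi_m\bar f_m(1-\bar P_m),\qquad E[(1-A_m)A_{m+1}]\le C\pi_m\bar f_{m+1}\bar P_{m+1}.$$
Thus $|a_{m+1}-a_m|\le C\pi_m\max(\bar f_m,\bar f_{m+1})$. The $L^2$ norm of $A_mA_{m+1}$ is at most $C\min(\bar f_m,\bar f_{m+1})$. After multiplication by $J_{em}$, the first piece has norm at most $C\pi_m$, and these bounds sum to at most $C$.

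The set $\{m:A_m=1\}$ is an interval, so the events in the second piece are disjoint across $m$. Their total contribution has second moment at most $C\sum_m\pi_m\bar f_{m+1}^2/\bar P_m\le C$. In the same way, the third piece contributes at most $C\sum_m\pi_m\bar f_m^2/(1-\bar P_{m+1})\le C$.

Finally, $W_\sigma^\pm\ne0$ requires at least two of the four outcomes to differ from $y^*$. This has probability $O(\rho^2)$, and Cauchy–Schwarz gives the first-moment bound. ∎

**Proof of Theorem 2.** The array $\omega^\dagger$ is balanced, so (A.10) gives $\sum_{\sigma\ni e}\varepsilon_{\sigma e}\Omega_\sigma=\omega_e$. By (A.9) and (A.4),
$$E[s(\beta)\mid Y_e]=\Psi_e(\omega_e)=\psi_e.$$
Lemmas 2 and 3 bound the remainder. Since balanced arrays are orthogonal to additive ones, minus the expected derivative is
$$\sum_\sigma\Omega_\sigma'\mathbf 1r_\sigma'=\sum_e\omega_e'\mathbf 1X_e'=\sum_e\omega_e'v_e=\mathcal I.\qquad∎$$

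### A.4 Efficiency

Tildes mark quantities computed at a second parameter $\tilde\theta$. Put
$$\chi_e^2=\sum_y\frac{(p_{ey}-\tilde p_{ey})^2}{\tilde p_{ey}},\qquad \chi^2=\sum_e\chi_e^2,\qquad R_{\sigma m}=\frac{1/\tilde a^+_{\sigma m}+1/\tilde a^-_{\sigma m}}{1/a^+_{\sigma m}+1/a^-_{\sigma m}}.$$

**Lemma 4 (Stability).** *If $\theta,\tilde\theta\in\Theta(\pi,L'')$ for a fixed $L''$, then*
$$\sum_e\|\tilde\omega_e-\omega_e\|_*^2+N^2\sum_\sigma\|R_\sigma\tilde\Omega_\sigma-\Omega_\sigma\|_*^2\le C\chi^2,\qquad |\tilde{\mathcal I}-\mathcal I|\le C(n\rho\,\chi^2)^{1/2}.$$

*Proof.* Let $x_{em}=(P_{em}-\tilde P_{em})/\tilde f_{em}$. Then $\tilde S_e(x_e)=p_e/\tilde p_e-1$, so $\|x_e\|^2\asymp\chi_e^2$.

*The projection.* The array $\tilde v-v$ is additive, while $\omega$ and $\tilde\omega$ are balanced. Hence
$$\sum_e(\tilde v_e-v_e)'\tilde Q_e(\tilde v_e-v_e)=\sum_e(\tilde v_e-v_e)'(Q_e-\tilde Q_e)v_e.$$
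It follows that $\sum_e\|\tilde v_e-v_e\|^2$, and then $\sum_e\|\tilde\omega_e-\omega_e\|_*^2$, are at most $C\sum_e\|(Q_e-\tilde Q_e)v_e\|_*^2$. By (4), (6) and Cauchy–Schwarz,
$$\|(Q_e-\tilde Q_e)v_e\|_*^2\le C\sum_m\bar\mu_m\Big(\frac{\mu_{em}}{\tilde\mu_{em}}-1\Big)^2+C\sum_{m<M}\pi_m\bar f_m\bar f_{m+1}\Big(\frac{\gamma_{em}}{\tilde\gamma_{em}}-1\Big)^2.$$
Since $|f_{em}/\tilde f_{em}-1|\le|x_{em}|$, the right side is at most
$$C\sum_m\bar\mu_mx_{em}^2+C\sum_y\pi_y(p_{ey}/\tilde p_{ey}-1)^2\le C\chi_e^2.$$
This proves the bound for $\tilde\omega-\omega$. The bound for $\tilde{\mathcal I}-\mathcal I=\sum_e(\tilde\omega_e-\omega_e)'\mathbf 1X_e'$ follows from $\|\mathbf 1\|^2\le\rho$. Each dyad enters $O(N^2)$ of the $\Omega_\sigma$, with coefficient $O(N^{-2})$. Therefore $N^2\sum_\sigma\|\tilde\Omega_\sigma-\Omega_\sigma\|_*^2\le C\chi^2$.

*The ratio.* We have $P/\tilde P-1=(1-\tilde P)x$ and $(1-P)/(1-\tilde P)-1=-\tilde Px$. Multiplication by $\tilde P$ is bounded in $\|\cdot\|$, because $d(\tilde Px)_m=\tilde P_{m+1}dx_m-\tilde p_mx_m$ and $\tilde\gamma_m\tilde p_m^2\le\tilde\mu_m$. For bounded sequences $u$ and $z$, (4) gives $\|uz-\mathbf 1\|\le C\|u-\mathbf 1\|+C\|z-\mathbf 1\|$. Since
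$$R_\sigma=\{1-\Lambda(r_\sigma'\beta)\}\,a_\sigma^+/\tilde a_\sigma^++\Lambda(r_\sigma'\beta)\,a_\sigma^-/\tilde a_\sigma^-,$$
we obtain $\|R_\sigma-\mathbf 1\|^2\le C\sum_{e\in\sigma}\chi_e^2$.

*The product.* For any $u,z\in\mathbb R^M$ and any dyad $e$,
$$z'(u\tilde\omega_e)=\sum_m\tilde\mu_{em}\tilde v_{em}u_mz_m+\sum_{m<M}\tilde J_{em}(u_m\,dz_m+z_{m+1}\,du_m).$$
By (6), $\tilde J_{em}^2\le C\bar\gamma_m\min(\bar\mu_m,\bar\mu_{m+1})$. Cauchy–Schwarz now gives $\|u\tilde\omega_e\|_*\le C\|u\|$. Thus
$$\|(R_\sigma-\mathbf 1)\tilde\Omega_\sigma\|_*^2\le CN^{-4}\sum_{e\in\sigma}\chi_e^2.$$
Summing over $\sigma$ completes the proof. ∎

For a grouping $\mathcal C$, we extend $\omega^{\mathcal C}$ by zero at the discarded cutoffs. By (A.4), the norm $\|\cdot\|_*$ of a vector supported on the retained cutoffs is the same in the grouped and ungrouped models.

**Lemma 5 (Grouping).** *Under Assumptions 1–3, let $\mathcal C$ partition the categories into at least two intervals $G$, and choose any $y_G\in G$. Put $\iota_G=0$ for the lowest and highest interval, and $\iota_G=1$ otherwise. Then*
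$$\sum_e\|\omega_e^{\mathcal C}-\omega_e\|_*^2\asymp\operatorname{tr}(\mathcal I-\mathcal I^{\mathcal C})\le C\sum_e\sum_G\sum_{y\in G\setminus\{y_G\}}\pi_y\Big[\pi(G)^2+\iota_G\Big(\frac{p_{ey}}{\pi_y}-\frac{p_{ey_G}}{\pi_{y_G}}\Big)^2\Big].$$

*Proof.* The array $\omega^{\mathcal C}$ is balanced, so (A.4) gives
$$\sum_eE[\psi_e^{\mathcal C}\psi_e']=\sum_e(\omega_e^{\mathcal C})'\mathbf 1X_e'=\mathcal I^{\mathcal C}.$$
Hence $\sum_eE|\psi_e^{\mathcal C}-\psi_e|^2=\operatorname{tr}(\mathcal I-\mathcal I^{\mathcal C})$, which proves the first relation.

Extend $v_e^{\mathcal C}$ to all cutoffs by linear interpolation in $\bar P_m$, keeping it constant beyond the extreme retained cutoffs. Call the result $x_e$. It equals $\mathbf 1X_e'$ minus an additive array, so $\operatorname{tr}\mathcal I\le\sum_eE|S_e(x_e)|^2$. Telescoping (3) shows that the conditional mean of $S_e(x_e)$ given the group is $\psi_e^{\mathcal C}$. The information loss is therefore at most the sum of the within-group variances.

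On $G$, the ratio $dx_{ey}/\pi_y$ is constant. It is bounded by (6) for the grouped model, and it vanishes if $\iota_G=0$. The quantities $x_{ey}$, $P_{ey}$, $P_{e,y+1}$ and $f_{e,y+1}$ vary by at most $C\pi(G)$ on $G$. Comparing (A.1) at $y$ and at $y_G$ gives the bound. ∎

**Lemma 6 (Pilot).** *Under the conditions of Theorem 3, each fold has an event, determined by the coins and that fold's outcomes, whose probability tends to one and on which*
$$\tilde\theta\in\Theta(\pi^{\mathcal C},2LL'),\qquad\operatorname{tr}(\mathcal I-\mathcal I^{\mathcal C})=o(n\rho).$$
*In the grouped model, $\chi^2=o_P(n\rho)$. Moreover, $\tilde\beta-\beta=o_P(1)$.*

*Proof. Frequencies.* Let $p^{\rm av}=n^{-1}\sum_ep_e$. The event is that $\hat\kappa\le\sqrt\kappa$ and that, for every interval $G$ of categories,
$$|\hat\pi(G)-p^{\rm av}(G)|\le\tfrac14p^{\rm av}(G)+\tfrac1{4N}. \tag{A.11}$$
With probability tending to one, the fold has at least $n/3$ dyads. In that case Jensen's inequality bounds $\hat\kappa$ by a variable with mean at most $3L\kappa$. Markov's inequality then gives the first requirement.

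For (A.11), divide $[0,1]$ into consecutive pieces of lengths $p_y^{\rm av}$, and replace each outcome by a uniform draw from its piece. The average law of these draws is uniform. Cut $[0,1]$ into $10N$ equal cells, each with expected count $(N-1)/20$ in the fold. By Chernoff's inequality and a union bound, all cell frequencies lie within $(1\pm\frac14)/(10N)$ with probability tending to one. An interval partly covers at most two cells, which gives (A.11).

*The grouping.* On the event, Assumption 4 gives $1-\hat\pi_y\asymp1-\pi_y$ for all $y$, so $\hat\rho\asymp\rho$. Every group has frequency at least $1/N$, so $\hat\pi(G)/p^{\rm av}(G)\in[1/2,2]$. The pilot's constraint set thus contains the true grouped parameter and lies in $\Theta(\pi^{\mathcal C},2LL')$. Let $K$ be the number of groups.

- Suppose $\hat\kappa\le\hat\rho^2$. Then $\hat\kappa\le\hat\rho\sqrt{\hat\kappa}=o(\rho)$ and $K\le N\hat\kappa=o(N\rho)$. The categories with frequency below $1/N$ form at most $K+1$ intervals, with total frequency at most $\hat\kappa$. By (A.11), their total $\pi$-mass is $O(\hat\kappa)=o(\rho)$. Each group contains exactly one other category, which we take as $y_G$.
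- Suppose $\hat\kappa>\hat\rho^2$. Then $\rho\le C\kappa^{1/4}$, the empirical mode is $y^*$, and $K\le3$. Any group not containing $y^*$ is extreme and has mass at most $\rho$. The categories merged with $y^*$ have mass $O(1/N)$.

In both cases the largest group has mass at most $1-\rho+o(\rho)$. So there are at least two groups, and $\rho^{\mathcal C}\asymp\rho$. Lemma 5 bounds the information loss by $Cn\hat\kappa$ in the first case and by $Cn(\rho^3+1/N)$ in the second. Both are $o(n\rho)$.

Only categories with $p_y^{\rm av}\ge1/(2N)$ can have frequency at least $1/N$. Hence, on the event, $\mathcal C$ belongs to a nonrandom list of at most $2^{2N}+4$ groupings, all with $K=o(N\rho)$.

*The likelihood.* Fix a grouping from the list and work in the grouped model. Its index arrays lie in a vector space of dimension at most $2NK+k$. Give this space the norm
$$\max_{e,m}|x_{em}|+\max_{e,m}\frac{|dx_{em}|}{\min(\bar g_m,1)}.$$
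By (A.7), members of $\Theta(\pi^{\mathcal C},2LL')$ satisfy $|\eta_{em}-\bar\eta_m|\le C$ and $\min(g_{em},1)\asymp\min(\bar g_m,1)$. So this set has bounded diameter, and every log-probability is $C$-Lipschitz on it.

Fix $\epsilon_0,\epsilon>0$. By a volume comparison, the subset where $\chi^2\ge\epsilon_0n\rho$ has an $\epsilon$-net with at most $(C/\epsilon)^{2NK+k}=\exp\{o(n\rho)\}$ points. Let $\mathrm{LR}$ be the fold's likelihood ratio of a net point to the truth. Averaging over both coins and outcomes,
$$E\sqrt{\mathrm{LR}}=\prod_e\Big(\tfrac12+\tfrac12\sum_G\sqrt{p_{eG}\tilde p_{eG}}\Big)\le\exp(-c_0\epsilon_0n\rho),$$
because squared Hellinger and chi-squared distances are comparable under bounded ratios. Apply Markov's inequality and a union bound over all nets and groupings. With probability tending to one, $\log\mathrm{LR}\le-c_0\epsilon_0n\rho$ at every net point.

Moving a distance $\epsilon$ changes each log-probability by at most $C\epsilon$. For the group containing $y^*$, the change is at most $C\epsilon\rho$, since probabilities sum to one. With probability tending to one, at most $Cn\rho$ outcomes differ from $y^*$. The log-likelihood then changes by at most $C\epsilon n\rho$. For small $\epsilon$, no parameter with $\chi^2\ge\epsilon_0n\rho$ can be the maximizer. Thus $\chi^2=o_P(n\rho)$.

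Finally, with $x$ as in Lemma 4, $|\eta_{em}-\tilde\eta_{em}|\le C|x_{em}|$. At a retained cutoff with $\bar f_m\ge c\rho$, Assumption 2 and (A.3) give
$$cn|\tilde\beta-\beta|^2\le\sum_e(\eta_{em}-\tilde\eta_{em})^2\le C\chi^2/\rho=o_P(n).\qquad∎$$

**Proof of Theorem 3.** *The score.* Let $U^*$ be (9) evaluated at $\beta$ with the true ungrouped weights $w(\theta)$. Given any one of its coins, a tetrad lies in $\Sigma_1\cup\Sigma_2$ with probability $1/8$. So the conditional mean of $U^*$ given the outcome and coin of dyad $e$ is $\psi_e$. By Lemmas 2 and 3,
$$U^*=\sum_e\psi_e+O_P(\sqrt N).$$

Fix $\ell$. Condition on all coins and on the outcomes in fold $3-\ell$, and work on that fold's event from Lemma 6. Define
$$\Gamma_\sigma=R_\sigma\tilde\Omega_\sigma-\Omega_\sigma,$$
where the first term comes from that fold's pilot and is zero at discarded cutoffs. Lemma 4 in the grouped model, together with Lemmas 5 and 6, gives
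$$N^2\sum_\sigma\|\Gamma_\sigma\|_*^2\le C\chi^2+C\operatorname{tr}(\mathcal I-\mathcal I^{\mathcal C})=o_P(n\rho). \tag{A.12}$$

The contribution of $\Sigma_\ell$ to $U(\beta)-U^*$ has conditional mean zero. By (A.9), its projection on $Y_e$ is $8\sum_{\sigma\in\Sigma_\ell,\,\sigma\ni e}\varepsilon_{\sigma e}\Psi_e(\Gamma_\sigma)$. By Cauchy–Schwarz and Lemmas 2 and 3, its conditional second moment is at most
$$CN^2\sum_\sigma\|\Gamma_\sigma\|_*^2+CN=o_P(n\rho).$$
Here we used $N=o(n\rho)$. Hence $\mathcal I^{-1/2}U(\beta)=Z_N+o_P(1)$.

*The derivative.* The contribution of $\Sigma_\ell$ to $H(b)$ is
$$8\sum_{\sigma\in\Sigma_\ell}(W_\sigma^++W_\sigma^-)\Lambda'(r_\sigma'b)\,r_\sigma'.$$
At $b=\beta$, Lemmas 2 and 3 show that it is within $O_P(N)$ of its conditional mean. By (A.9), that mean is $8\sum_{\sigma\in\Sigma_\ell}(\Omega_\sigma+\Gamma_\sigma)'\mathbf 1r_\sigma'$.

The $\Gamma$ terms total at most $C\sqrt\rho\sum_\sigma\|\Gamma_\sigma\|_*$, which is $o_P(n\rho)$ by (A.12). The $\Omega$ terms, summed over both folds, depend only on the coins. Their sum has mean $\mathcal I$ and, by Lemma 2, variance $O(N^2)$. Therefore $H(\beta)=\mathcal I+o_P(n\rho)$. By the first-moment bound in Lemma 3, $H$ has Lipschitz constant $O_P(n\rho)$.

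*The root.* Choose $\epsilon_N\to0$ so slowly that $|\tilde\beta^{(1)}-\beta|+|\mathcal I^{-1}U(\beta)|=o_P(\epsilon_N)$. Uniformly on the ball $|b-\beta|\le\epsilon_N$, we have $\mathcal I^{-1}H(b)=\mathrm{Id}+o_P(1)$. With probability tending to one, $b\mapsto b+\mathcal I^{-1}U(b)$ is a contraction of this ball into itself. Its fixed point is the only root in the ball and equals
$$\beta+\{\mathrm{Id}+o_P(1)\}\mathcal I^{-1}U(\beta).$$
It is thus the root nearest to $\tilde\beta^{(1)}$. Theorem 1 completes the proof. ∎

### A.5 Impossibility

**Proof of Theorem 4.** We perturb the receivers' category probabilities by a fraction $\zeta$, with random signs. The efficient score then contains a term of order $\zeta N$ that no function of the data can reproduce. All approximation errors are of order $\zeta^2N$.

Pass to a subsequence on which $\kappa\ge\kappa_0>0$, so that $\rho\ge\kappa_0/2$ for large $N$. The $\tau_i$ are bounded. By Assumption 5, along a further subsequence and after relabeling coordinates, at least $cN$ senders have $|\tau_{i,1}|\ge c$. Call them *active*. Constants may now depend on $\kappa_0$ and on Assumption 5, but not on $\zeta$.

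*Step 1: blocks of rare categories.* At most $\kappa_0N/2$ categories have $\pi_y>2/(\kappa_0N)$, and they contribute at most $\kappa_0/2$ to $\kappa$. So the other categories have total mass at least $\kappa_0/2$. Among these, keep those with $\bar P_{y+1}\ge\kappa_0/10$ and $\bar P_y\le1-\kappa_0/10$. For large $N$, their mass is at least $\kappa_0/4$.

Going upward, collect the kept categories into sets with mass between $1/N$ and $C/N$. Pair successive sets and discard any remainder. This gives blocks $B_t=B_t^+\cup B_t^-$ whose number is of order $N$. Any cutoff splits at most one block.

*Step 2: a base model.* Put $\alpha=\frac14\log L$. Take $\beta=0$, $\lambda=0$ and
$$\eta_{ijm}=\bar\eta_m+\alpha1\{j\in\mathcal T\}.$$
The law $p_j$ of $Y_{ij}$, and its matrix $Q_j$, depend only on $j$. Since $|S(\mathbf 1)|\le1$, we have $|\log(p_{jy}/\pi_y)|\le\alpha$.

Let $\mu^{(\alpha)}$ be the vector $\mu$ at indices $\bar\eta+\alpha\mathbf 1$. The matrix $Q^\circ=N^{-1}\sum_jQ_j$ has the form (4), with averaged coefficients $\mu^\circ$ and $\gamma^\circ$. Define $u=(Q^\circ)^{-1}(\mu^{(\alpha)}-\bar\mu)$. We claim that
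$$|u_m|\le C,\qquad|du_m|\le C\pi_m,\qquad du_y\ge c\pi_y\ \text{ for every }y\text{ in a block}. \tag{A.13}$$

Let $q_m=(\mu_m^{(\alpha)}-\bar\mu_m)/\mu_m^\circ$. This is bounded. It is an increasing function of $\log(\mu_m^{(\alpha)}/\bar\mu_m)$, the same function for every $m$, with derivative bounded away from zero on the relevant range.

Under a common shift of the indices, $\log\mu_m$ has derivative $2-P_{m-1}-2P_m-P_{m+1}$. From $m$ to $m+1$, this derivative increases by $p_{m-1}+2p_m+p_{m+1}$. Integrating over the shift gives
$$dq_m\ge c(\pi_{m-1}+\pi_m+\pi_{m+1}).$$

Put $J_m=\gamma_m^\circ du_m$. By (A.2),
$$u_m-(J_m-J_{m-1})/\mu_m^\circ=q_m.$$
Evaluating this at a maximum and a minimum of $u$ shows that $|u_m|\le\max_l|q_l|$. Taking differences gives, for $1\le m<M$,
$$(\mathcal LJ)_m:=\frac{J_m}{\gamma^\circ_m}-\frac{J_{m+1}-J_m}{\mu^\circ_{m+1}}+\frac{J_m-J_{m-1}}{\mu^\circ_m}=dq_m.$$
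If $x_0=x_M=0$ and $\mathcal Lx\ge0$, then $x\ge0$, since $\mathcal Lx$ would be negative at a negative minimum.

Let $\underline J_m=(\sum_{l\le m}\mu_l^\circ)(\sum_{l>m}\mu_l^\circ)$. By (A.5), $\underline J_m\le C\bar f_m\bar f_{m+1}$, and $\underline J_y\ge c$ on the blocks. Direct calculation gives
$$(\mathcal L\underline J)_m=\underline J_m/\gamma_m^\circ+\mu_m^\circ+\mu_{m+1}^\circ\le C\,dq_m.$$
Hence $J\ge c\underline J$, which proves the lower bound in (A.13).

For the remaining bound, note that $J_m=\sum_{l\le m}\mu_l^\circ(u_l-q_l)=-\sum_{l>m}\mu_l^\circ(u_l-q_l)$. Since $\sum_l\mu_l^\circ\ge c$, this gives $|J_m|\le C\underline J_m$, and so $|du_m|\le C\pi_m$.

Now define
$$v^0_{ij}=\mathbf 1\ddot X_{ij}'-u\,\tau_{ij}',\qquad \tau_{ij}=\tau_i+\tau_j/(N-1).$$
This equals $\mathbf 1X_{ij}'$ minus an additive array, and $\|v^0_{ij}\|\le C$. Because $\ddot X$ is balanced, $\sum_i\tau_i=0$. Together with the definition of $u$, this gives
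$$\sum_{i\ne j}v^0_{ij}=0,\qquad\sum_{j\ne i}Q_jv_{ij}^0=Q_iu\tau_i'-\frac1{N-1}\sum_{j\ne i}Q_ju\tau_j'. \tag{A.14}$$
The last expression has $\|\cdot\|_*$ norm at most $C$.

*Step 3: the perturbation.* For $y\in B_t^\pm$, let
$$\varphi_{jy}=\pm\frac{\min\{p_j(B_t^+),\,p_j(B_t^-)\}}{p_j(B_t^\pm)},$$
so that $c\le|\varphi_{jy}|\le1$. Draw independent fair signs $\xi_{jt}$. Set
$$p^\xi_{jy}=p_{jy}(1+\zeta\xi_{jt}\varphi_{jy})\quad\text{for }y\in B_t,$$
and leave the other categories unchanged. Block probabilities are unchanged, so $|P^\xi_{jm}-P_{jm}|\le C/N$. Receiver effects are free at every cutoff, so these laws define a parameter $\theta^\xi$ with $\beta=0$. For small $\zeta\le1/2$, it lies in $\Theta(\pi,\sqrt L)$. Probabilities and expectations below include the signs.

Each ratio $\mu^\xi_{jm}/\mu_{jm}$ or $\gamma^\xi_{jm}/\gamma_{jm}$ is a product or quotient of at most five factors. Each factor has mean one and lies in $[1-\zeta,1+\zeta]$. So the ratios have mean $1+O(\zeta^2)$, and
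$$\|(EQ_j^\xi-Q_j)x\|_*\le C\zeta^2\|x\|.$$
The $Q_j^\xi$ are independent across $j$. By (A.14),
$$E\Big\|\sum_{j\ne i}Q_j^\xi v_{ij}^0\Big\|_*^2\le C(\zeta^4N^2+N).$$

Let $v^\xi$ be the residual in (5) at $\theta^\xi$. The array $h=v^\xi-v^0$ is additive. Normalize $\sum_ih_{i\cdot}=0$. Then (A.8) gives $N\sum_i\|h_{i\cdot}\|^2\le C\sum_e\|h_e\|^2$. The normal equations and the first identity in (A.14) give
$$\sum_{i\ne j}h_{ij}'Q_j^\xi h_{ij}=-\sum_ih_{i\cdot}'\sum_{j\ne i}Q_j^\xi v_{ij}^0.$$
For $N\ge\zeta^{-4}$, Cauchy–Schwarz therefore yields
$$E\sum_e\|v_e^\xi-v_e^0\|^2\le C\zeta^4N^2. \tag{A.15}$$

We have $\mathcal I(\theta^\xi)=\sum_{i\ne j}(v_{ij}^\xi)'Q_j^\xi\mathbf 1X_{ij}'$. Define the nonrandom matrix $\mathcal I^0=\sum_{i\ne j}(v_{ij}^0)'Q_j\mathbf 1X_{ij}'$. Replace $v^\xi$ by $v^0$ using (A.15), and then replace $Q_j^\xi$ by $Q_j$ using the bound on its mean and independence across $j$. This gives
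$$E|\mathcal I(\theta^\xi)-\mathcal I^0|^2\le C\zeta^4N^4. \tag{A.16}$$

*Step 4: the efficient score depends on the signs.* By (A.15), the efficient score $\sum_e\psi_e^\xi$ differs from $\sum_{i\ne j}S_j^\xi(v_{ij}^0)(Y_{ij})$ by a term with second moment at most $C\zeta^4N^2$.

In formula (A.1) for $S_j^\xi(v_{ij}^0)$, replace $P^\xi$ and $f^\xi$ by their base values, keeping the denominator $p^\xi$. By (A.13), each summand changes by $O(1/N)$. The change is linear in $v_{ij}^0$, with coefficients that do not depend on $i$. Given the signs, the outcomes of receiver $j$ are i.i.d. So, by (A.14), the total change has mean zero and variance $O(1)$.

For $y\in B_t$,
$$\frac1{p_{jy}^\xi}=\frac{1-\zeta\xi_{jt}\varphi_{jy}}{p_{jy}(1-\zeta^2\varphi_{jy}^2)}.$$
Hence there is a function $\Phi_0$ of the data alone such that
$$E\Big|\sum_e\psi_e^\xi-\Phi_0-\sum_{j,t}\xi_{jt}\Phi_{jt}\Big|^2\le C\zeta^4N^2, \tag{A.17}$$
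where
$$\Phi_{jt}=-\zeta\sum_{i\ne j}\sum_{y\in B_t}1\{Y_{ij}=y\}\,\frac{f_{j,y+1}\,du_y\,\varphi_{jy}}{p_{jy}(1-\zeta^2\varphi_{jy}^2)}\,\tau_{ij}.$$

Call $(j,t)$ *isolated* if exactly one sender has $Y_{ij}\in B_t$ and that sender is active. Block memberships have a law that does not depend on the signs, and $p_j(B_t)\asymp1/N$. So each pair is isolated with probability at least $c$. By independence across receivers and Chebyshev's inequality, at least $cN^2$ pairs are isolated with probability tending to one. For these pairs, (A.13) gives $|\Phi_{jt,1}|\asymp\zeta$.

The likelihood factorizes over the signs, so they are independent given the data. For an isolated pair, each value of the sign has posterior probability at least $(1-\zeta)/2\ge1/4$.

Condition on the data, on any randomization used by an estimator, and on the non-isolated signs. The isolated part of $\sum\xi_{jt}\Phi_{jt,1}$ is then a sum of independent terms bounded by $C\zeta$, with standard deviation at least $c\zeta N$. By the Berry–Esseen theorem, there is $c_1>0$, independent of $\zeta$, such that every statistic $F$ satisfies
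$$P\Big(\Big|F-\sum_{j,t}\xi_{jt}\Phi_{jt}\Big|\le c_1\zeta N\Big)\le\tfrac14+o(1). \tag{A.18}$$

*Step 5: the contradiction.* Suppose $\check\beta$ is uniformly efficient. Fix any sequence of sign arrays and consider the local alternatives of Theorem 1 around $\theta^\xi$. By the proof of that theorem, they eventually lie in $\Theta(\pi,L)$ and have $\chi^2=O(1)$. By Lemma 4, their information matrices are asymptotically equivalent to $\mathcal I(\theta^\xi)$. Thus $\check Z_N=\mathcal I(\theta^\xi)^{1/2}\check\beta$ has limit $\mathcal N(a,\mathrm{Id})$ under the alternative indexed by $a$.

Let $(\check Z,Z)$ be any subsequential limit of $(\check Z_N,Z_N)$ under $\theta^\xi$. Both components are standard normal. Le Cam's third lemma gives
$$E[\check Z\exp(a'Z-|a|^2/2)]=a\quad\text{for all }a.$$
Differentiating at zero gives $E[\check ZZ']=\mathrm{Id}$, so $\check Z=Z$. Consequently,
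$$\mathcal I(\theta^\xi)\check\beta-\sum_e\psi_e^\xi=o_P(N).$$
This holds for every sequence of signs, and hence also for random signs. For the same reason, $|\check\beta|\le C/N$ with probability at least $0.9$ for large $N$.

Combine these two facts with (A.16), (A.17) and Markov's inequality. There is $C_1$, independent of $\zeta$, such that for large $N$,
$$P\Big(\Big|\mathcal I^0\check\beta-\Phi_0-\sum_{j,t}\xi_{jt}\Phi_{jt}\Big|\le C_1\zeta^2N\Big)\ge\tfrac12.$$
For a fixed small $\zeta<c_1/C_1$, this contradicts (A.18) with $F=\mathcal I^0\check\beta-\Phi_0$. ∎
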